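# Tensor Recovery with Low Tubal Rank in All Three Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor nuclear norm (TNN) of Tensor Robust PCA depends on which mode is taken as the tube direction, and many later models therefore ask for low tubal rank in all three orientations. This paper determines what that assumption means and how much it can help. We first prove a structure theorem: the three tubal ranks are bounded if and only if the tensor is a sum of rank-one terms that uses each frequency a bounded number of times. We then show that $n\times n\times n$ tensors with all three tubal ranks at most $r$ have $3r(2r-1)n-O(r^4)$ degrees of freedom, compared with about $2rn^2$ for one orientation. They can be recovered exactly in polynomial time from $O((r^2+r\log n)n)$ designed measurements. Almost all of their entries can be recovered from $O(r^2n\log n)$ random entries with gross errors. Under Gaussian noise, however, the gain is computationally out of reach. The optimal squared error is $r^2n$ up to a logarithm, while TNN in one orientation gives $rn^2$. We show that polynomial-time estimators cannot improve the latter by a power of $n$ under the hypergraphic planted clique conjecture, and we prove an unconditional lower bound for low-degree estimators.

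## 1 Introduction

Low-rank models are a basic tool for recovering data from incomplete or corrupted observations. For matrices, Robust PCA [1] separates a low-rank component from sparse errors by convex optimization. Lu et al. [2] carried this result over to 3-way tensors by means of the t-product [3]. Their Tensor Robust PCA (TRPCA) solves

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\ \mathcal X=\mathcal L+\mathcal E, \tag{1}$$

where $\|\cdot\|_*$ is the TNN, and it recovers incoherent tensors of low tubal rank exactly. Related guarantees cover completion [4] and Gaussian measurements [5], and more recently nonconvex solvers [6] and structured sampling [7].

All these results fix one mode as the tube direction. As pointed out in [2, Section 4.2], rotating a tensor changes its TNN, so the user must choose an orientation in advance. This choice also has a statistical cost. An $n\times n\times n$ tensor of tubal rank $r$ has $r(2n-r)n$ degrees of freedom, so no method based on that assumption alone can use fewer than about $rn^2$ observations.

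The usual remedy is to require low tubal rank in every orientation and to replace the TNN in (1) by a weighted sum of three TNNs. This leads to the N-tubal rank [8], the fibered rank [9] and the orientation invariant norms of [10]. These models work well in experiments. To our knowledge, however, no guarantee for them improves on the order in $n$ of a single orientation, and the tensors that they describe have not been identified.

The corresponding questions for the Tucker rank are well understood. Three unfoldings of low rank imply a Tucker decomposition with $O(r^3+rn)$ parameters. A sum of nuclear norms does not exploit this fully [11], [12], but other efficient methods exploit part of it [13]. For tubal ranks no such decomposition was available. For example, the tensor $a_{ijk}=g(i+j+k\bmod n)$ has tubal rank one in every orientation, although all its unfoldings have rank $n$ for generic $g$.

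This leads to the question of this work. *Which tensors have low tubal rank in all three orientations, and can a recovery method use the three together to do substantially better than TNN does with one?* Our contributions are the following.

1. We characterize these tensors as sums of band-limited rank-one tensors with bounded overlap, where the bound does not depend on the size. We also count their degrees of freedom with the exact leading constant.
2. We give recovery guarantees that are nearly linear in $n$, for designed measurements, for corrupted random entries and for denoising. The first comes with a polynomial-time algorithm.
3. We show that under Gaussian noise the TNN of [2], in any one orientation, is already nearly optimal among efficient estimators. This holds for polynomial time under a standard conjecture, and for low-degree polynomials unconditionally.

Section 2 fixes the notations. Section 3 describes the structure of the model. Section 4 gives the recovery guarantees and Section 5 the computational limits. Section 6 concludes. The proofs are in the Appendix.

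## 2 Notations and Preliminaries

### 2.1 Notations

Real tensors of size $n_1\times n_2\times n_3$ are written in calligraphic letters, and $n=\max_i n_i\ge3$. Ranks satisfy $1\le r\le n$. The outer product is $\circ$, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants.

For an array $F$ on $X\times Y\times Z$, the $x$-slice is the matrix $F(x,\cdot,\cdot)$, and the $y$- and $z$-slices are defined likewise. A *box* is a product of subsets of $X$, $Y$ and $Z$, which are called its sides.

### 2.2 Discrete Fourier Transformation

We write $\hat{\mathcal A}$ for the unitary Discrete Fourier Transform (DFT) of $\mathcal A$ along all three modes. Its indices $x,y,z$ are called frequencies. The *band* of a vector is the support of its DFT.

### 2.3 Tubal Rank in Three Orientations

The tubal rank is the largest rank of a frontal slice after a DFT along the third mode [2]. Let $\operatorname{rank}^{(i)}_{\rm t}(\mathcal A)$ be the same quantity with mode $i$ as the tube direction.

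**Definition 2.1 (Full tubal rank).** $\operatorname{rank}_{\rm f}(\mathcal A)=\max_{i=1,2,3}\operatorname{rank}^{(i)}_{\rm t}(\mathcal A)$.

This is the largest component of the rank vector used in [8], [9]. A DFT along the other two modes multiplies each slice by invertible matrices. Hence $\operatorname{rank}^{(i)}_{\rm t}(\mathcal A)$ is the largest rank of a slice of $\hat{\mathcal A}$ with the $i$-th index fixed, and

$$\operatorname{rank}_{\rm f}(\mathcal A)\le r\iff\text{every slice of }\hat{\mathcal A}\text{ has rank at most }r. \tag{2}$$

## 3 Tensor Band Rank

### 3.1 Structure Theorem

The tubal rank is at most the CP rank [2], and the example in Section 1 shows that there is no converse. A converse does hold if the terms of a CP decomposition are counted frequency by frequency.

**Definition 3.1 (Tensor band rank).** The band rank $\operatorname{rank}_{\rm b}(\mathcal A)$ is the least $\ell$ for which there is a real decomposition $\mathcal A=\sum_t u_t\circ v_t\circ w_t$ such that, in each mode, every frequency lies in the bands of at most $\ell$ factors. The total number of terms is not restricted.

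**Theorem 3.1.** *For every nonzero $\mathcal A$, with $r=\operatorname{rank}_{\rm f}(\mathcal A)$,*
$$r\le\operatorname{rank}_{\rm b}(\mathcal A)\le 8(2r)^{4r^4}.$$

The bound does not involve $n_1,n_2,n_3$. Thus band-limited decompositions play the role for the three tubal ranks that the Tucker decomposition plays for the three unfoldings. The underlying statement about arrays holds over every field (Proposition B.1). We do not know whether the dependence on $r$ can be made polynomial.

The closest result known to us is due to Karam [14], who bounds the CP rank of a tensor whose slices have bounded rank under the additional assumption of bounded slice rank. There is also an analogy with the extraction of common information from three random variables, any two of which are nearly independent given the third [15].

Theorem 3.1 yields a low-rank plus sparse description. Let $\ell$ be the band rank and fix $b\ge1$. At most $3\ell n/b$ terms have a band of size greater than $b$. The other terms together have at most $\ell nb^2$ nonzero Fourier coefficients. So $\mathcal A$ is the sum of a tensor of low CP rank and a tensor that is sparse in the Fourier domain. The hard instances of Section 5 have bands of size about $\sqrt n$, between these two regimes.

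### 3.2 Degrees of Freedom

**Theorem 3.2.** *Let $r_1,r_2,r_3\ge1$, $r=\max_i r_i$, and*
$$d=n_1r_1(r_2+r_3-1)+n_2r_2(r_1+r_3-1)+n_3r_3(r_1+r_2-1).$$
*The set of real tensors with $\operatorname{rank}^{(i)}_{\rm t}\le r_i$ for $i=1,2,3$ has dimension at most $d$. If $\min_i n_i\ge4r^2+2$, its dimension is at least $d-36r^4$.*

The proof is constructive and uses the following rule. Order the frequencies of each mode. For an entry $e$ and a slice through it, write the leading block of that slice with corner $e$ as
$$\begin{bmatrix}A&v\\u^\top&*\end{bmatrix}.$$
Call the slice *closed at $e$* if $u^\top=\alpha^\top A$ and $v=A\beta$ for some $\alpha,\beta$. In that case it proposes the value $\alpha^\top A\beta$, which does not depend on the choice of $\alpha,\beta$.

**Definition 3.2 (Prediction).** The prediction at $e$ is the value proposed by the first of its three slices that is closed at $e$. It is $0$ if none is closed.

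The prediction uses only entries that precede $e$ in the coordinatewise order. We show that it is wrong at no more than $d$ entries. Those entries and their positions therefore determine the whole tensor.

**Table 1.** One orientation compared with three, for size $n\times n\times n$.

| | One orientation | Three orientations (this work) |
|---|---|---|
| Degrees of freedom | $r(2n-r)n$ | $3r(2r-1)n-O(r^4)$ |
| Designed noiseless measurements | $\Omega(rn^2)$ | $O((r^2+r\log n)n)$, in polynomial time |
| Random entries with gross errors | $\Omega(rn^2)$ | $O(r^2n\log n)$ |
| Denoising error, any estimator | $\Theta(rn^2)$ | $O(r^2n\log n)$ |
| Denoising error, polynomial time | $\Theta(rn^2)$ | $rn^{2-o(1)}$, under Conjecture 5.1 |

## 4 Recovery Guarantees

### 4.1 Exact Recovery in Polynomial Time

Put the frequencies of each mode in an independent, uniformly random order. The *level* of an entry is the sum of its three positions. Fix distinct nonzero numbers $\omega_e$, one per entry, and let $k=\lceil6r(2r+3\log_2(3n))\rceil$. We measure the real and imaginary parts of

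$$s_{l,j}=\sum_{e\text{ of level }l}\omega_e^{\,j}\,\hat{\mathcal L}_0(e),\qquad 0\le j<2k. \tag{3}$$

To protect against a fraction $\rho$ of gross errors, we compose this linear map with a real Reed–Solomon code of rate $1-2\rho$.

> **Algorithm 1: Recovery by levels**
>
> 1. Decode the Reed–Solomon code to obtain all $s_{l,j}$.
> 2. For $l=3,\dots,n_1+n_2+n_3$:
>    - predict every entry of level $l$ from the lower levels;
>    - subtract the contribution of the predictions from $s_{l,0},\dots,s_{l,2k-1}$;
>    - find the $k$-sparse vector with these power sums by Prony's method, and add it to the predictions.
> 3. Return the inverse DFT.

**Theorem 4.1.** *Let $\operatorname{rank}_{\rm f}(\mathcal L_0)\le r$ and $0\le\rho<1/2$. The scheme above takes at most $C(r^2+r\log n)n/(1-2\rho)$ nonadaptive linear measurements. With probability at least $1-1/n$, Algorithm 1 returns $\mathcal L_0$ exactly, even if an arbitrary fraction $\rho$ of the measurements is changed. For fixed $\rho$ it uses polynomially many exact arithmetic operations.*

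The reduction to sparse recovery along antidiagonals follows an idea of Forbes and Shpilka [17] for low-rank matrices. The new point is that three orientations leave only $O(r^2+r\log n)$ wrong predictions on a level, which may contain order $n^2$ entries.

### 4.2 Gross Errors and Noise

Now let $m$ positions be drawn independently and uniformly. Each observation is marked as corrupted, independently of everything else, with probability $\rho<1/2$. Corrupted values are arbitrary, and the others are the entries of $\mathcal L_0$.

**Theorem 4.2.** *Let $\operatorname{rank}_{\rm f}(\mathcal L_0)\le r$, $0<\epsilon<1$, and*
$$m\ge\frac{Cr^2n\log n}{\epsilon(1-2\rho)^2}.$$
*With probability at least $1-e^{-n}$, every tensor that minimizes the number of mismatched observations subject to $\operatorname{rank}_{\rm f}\le r$ equals $\mathcal L_0$ on all but an $\epsilon$ fraction of the entries.*

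No incoherence is assumed. An exceptional set is then unavoidable, because a tensor with one nonzero entry has full tubal rank one.

Next consider the model

$$\mathcal X=\mathcal L_0+\sigma\mathcal Z,\qquad\operatorname{rank}_{\rm f}(\mathcal L_0)\le r, \tag{4}$$

where $\mathcal Z$ has independent standard Gaussian entries.

**Theorem 4.3.** *With probability at least $1-e^{-n}$, any nearest tensor $\tilde{\mathcal L}$ to $\mathcal X$ with $\operatorname{rank}_{\rm f}\le r$ satisfies $\|\tilde{\mathcal L}-\mathcal L_0\|_F^2\le C\sigma^2r^2n\log n$.*

For cubes, the order $r^2n$ in both theorems is optimal up to the logarithm (Appendix C.4). Both estimators are defined by nonconvex programs.

## 5 Optimality of the Tensor Nuclear Norm

In this section $n_1=n_2=n_3=n$. The proximal operator of TNN soft-thresholds the singular values of each Fourier slice [2, Theorem 4.2]. Apply it to (4) with threshold $\tau=C\sigma\sqrt n$ on the slices of $\hat{\mathcal X}$.

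With probability at least $1-e^{-n}$, every noise slice has spectral norm at most $\tau$. Each thresholded slice then has rank at most $r$ and is within $2\tau$ of the true slice in spectral norm. Summing over the $n$ slices gives

$$\|\tilde{\mathcal L}_{\rm TNN}-\mathcal L_0\|_F^2\le n\cdot2r\cdot4\tau^2\le C\sigma^2rn^2. \tag{5}$$

This uses one orientation and exceeds the optimal error by a factor of about $n/r$. We show that efficient estimators can do little better. We use the standard hypothesis for tensor problems [13], [18].

**Conjecture 5.1 (Hypergraphic planted clique).** Fix $0<\delta<1/2$. Consider a uniformly random 3-uniform hypergraph on $N$ vertices, with or without a clique planted on $\lceil N^{1/2-\delta}\rceil$ random vertices. For every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $1/2$.

**Theorem 5.1.** *Assume Conjecture 5.1. Fix $0<\epsilon<1$ and an efficiently computable $r=r(n)\le n^{1-\epsilon}$. No randomized polynomial-time estimator in (4) achieves*
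$$\|\tilde{\mathcal L}-\mathcal L_0\|_F^2\le\sigma^2rn^{2-\epsilon}$$
*with probability at least $2/3$ for all admissible $\mathcal L_0$ and all large $n$.*

As usual for such reductions, algorithms may handle real numbers and sample continuous distributions; see [19] for discretization. The next result needs no conjecture. It concerns the low-degree estimators of [22].

**Theorem 5.2.** *For every integer $1\le D\le n/16$ there is a random $\mathcal L_0$ with $\operatorname{rank}_{\rm f}(\mathcal L_0)\le r$ and $\mathbb E\|\mathcal L_0\|_F^2\le\sigma^2rn^2/D$ with the following property. Every estimator whose entries are polynomials of degree at most $D$ in $\mathcal X$ satisfies*
$$\mathbb E\|\tilde{\mathcal L}-\mathcal L_0\|_F^2\ge c\,\sigma^2rn^2/D .$$

Thus polylogarithmic degree can improve (5) by at most a polylogarithmic factor. Reaching the rate of Theorem 4.3 requires degree of order $n/(r\log n)$.

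Both theorems already hold for $r=1$. They also apply to noisy TRPCA, since the sparse component may be zero. The bounds of [11], [12] concern particular combinations of norms, whereas Theorem 5.1 covers every efficient way of combining the orientations, convex or not.

## 6 Conclusions and Future Work

We identified the tensors of low tubal rank in all three orientations as band-limited CP sums, and showed that the extra orientations reduce the degrees of freedom from order $rn^2$ to order $r^2n$. This gain can be realized in polynomial time from designed measurements in exact arithmetic. Under Gaussian noise it is statistically available, but our lower bounds place the efficient worst-case rate at the one already attained by TNN.

Several questions remain open. One is whether the band rank is polynomial in the full tubal rank. Another is whether incoherence removes the exceptional entries in Theorem 4.2. Finally, our computational lower bounds concern Gaussian noise and do not settle the efficient sample complexity of noiseless completion.

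# Appendix

Appendix A collects standard tools. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Preliminaries

**Pivots.** A matrix $M$ with ordered rows and columns has $\operatorname{rank}M$ *pivots*, no two in the same row or column, such that the rank of every leading block equals the number of pivots in it [24]. The *leading position* of a nonzero vector is its first nonzero coordinate. The pivot columns are exactly the leading positions of vectors in the row space, and likewise for pivot rows.

For an array $F$, let $Z_x$, $Z_y$ and $Y_z$ be the sets of leading positions of
$$\operatorname{span}_yF(x,y,\cdot),\qquad\operatorname{span}_xF(x,y,\cdot),\qquad\operatorname{span}_xF(x,\cdot,z),$$
respectively. Their sizes are the ranks of the $x$-, $y$- and $z$-slice.

**Varieties.** A subset of $\mathbb C^N$ has *type $(d,\Delta)$* if it lies in a union of irreducible varieties of dimension at most $d$ whose degrees sum to at most $\Delta$. Such a set has the following properties.

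- **(V1)** Its image under a rational map whose numerators and common denominator have degree at most $D$ has type $(d,\Delta D^d)$. This follows from Bézout's inequality [25], by pulling back a generic linear section.
- **(V2)** Its elements have at most $\Delta(N+1)^d$ different supports. Indeed, a point of an irreducible variety either has the generic support or lies on a coordinate hyperplane that does not contain the variety. Induction on $d$ and Bézout's inequality give the bound.
- **(V3)** Its intersection with the unit ball has an $\eta$-net of size at most $\Delta(3/\eta)^{2d}$ for $0<\eta\le1$. Indeed, inside a ball of radius $R$, a variety of dimension $j$ and degree $\delta$ has volume at most $\delta\pi^jR^{2j}/j!$. It has volume at least $\pi^jR^{2j}/j!$ if it contains the center [26]. The usual packing argument now applies.

**Real tensors.** Let $\nu_i=\lfloor(n_i-1)/2\rfloor$. For $G\in\mathbb C^{\nu_1\times\nu_2\times\nu_3}$, let $\iota(G)$ be the real tensor whose DFT equals $G/\sqrt2$ on $\prod_i\{1,\dots,\nu_i\}$, equals the conjugate at the opposite frequencies, and vanishes elsewhere. The map $\iota$ is a real-linear isometry. The three tubal ranks of $\iota(G)$ are the largest ranks of the $x$-, $y$- and $z$-slices of $G$.

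## B Proofs of Theorem 3.1 and Theorem 3.2

### B.1 Proof of Theorem 3.1

The *load* of an array $F$ is the least $\ell$ such that $F=\sum_tu_t\circ v_t\circ w_t$, with each index of each mode in the supports of at most $\ell$ factors.

**Proposition B.1.** *Over any field, an array all of whose slices have rank at most $r$ has load at most $(2r)^{4r^4}$.*

We use induction on the rank of the $x$-slices, and allow the rank of the $y$-slices to grow. Say that $F$ has *ranks $(k,q,r)$* if these numbers bound the ranks of its $x$-, $y$- and $z$-slices. The first lemma gives the three indices of every nonzero entry a common label. Its proof is a linear version of the branching argument for intersecting families [16].

**Lemma B.2.** *Let $F$ have ranks $(k,q,r)$ with $k\ge1$. For every $z$ there is a set $\Lambda_z\subset Z$ with $|\Lambda_z|\le k(rq)^k$ such that*
$$F(x,y,z)\ne0\ \Longrightarrow\ Z_x\cap Z_y\cap\Lambda_z\ne\emptyset.$$

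*Proof.* The leading position of a nonzero fiber $F(x,y,\cdot)$ lies in both $Z_x$ and $Z_y$. Hence

$$F(x,y,z)\ne0\ \Longrightarrow\ Z_x\cap Z_y\neq\emptyset. \tag{6}$$

Fix $z$. For $Q\subset Z$, let $M_Q$ be the submatrix of the $z$-slice with rows $\{x:Q\subset Z_x\}$ and columns $\{y:Q\cap Z_y=\emptyset\}$. Choose at most $r$ columns $y_i$ that span its column space, and put $R(Q)=\bigcup_iZ_{y_i}$. Then $|R(Q)|\le rq$ and $R(Q)\cap Q=\emptyset$.

Form a tree with root $\emptyset$, in which the children of $Q$ are the sets $Q\cup\{p\}$ with $p\in R(Q)$. Keep only the nodes with $|Q|<k$. Let $\Lambda_z$ be the union of $R(Q)$ over these nodes. Its size is at most $\sum_{j=1}^k(rq)^j\le k(rq)^k$.

Suppose that $F(x,y,z)\ne0$, and take a deepest node $Q$ such that $(x,y)$ is a position of $M_Q$. Row $x$ of $M_Q$ is nonzero, so $F(x,y_i,z)\neq0$ for some chosen column $y_i$. By (6), there is $p\in Z_x\cap R(Q)$.

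If $p\notin Z_y$, then $(x,y)$ is a position of $M_{Q\cup\{p\}}$. By the choice of $Q$ this forces $|Q\cup\{p\}|=k$. Then $Z_x=Q\cup\{p\}$ is disjoint from $Z_y$, contrary to (6). So $p\in Z_x\cap Z_y\cap\Lambda_z$. ∎

**Lemma B.3.** *Let $F$ have ranks $(k,q,r)$ and let $p\in Z$. On $\{x:p\in Z_x\}\times Y\times Z$ we have $F=E+F'$, where $E$ has CP rank at most $rq$ and $F'$ has ranks $(k-1,\,q(r+1),\,r)$.*

*Proof.* The space $U=\operatorname{span}_xF(x,\cdot,p)$ has dimension at most $r$. Choose a basis $v_i$ of $U$ and indices $y_i$ with $v_i(y_j)=\delta_{ij}$. Set
$$E(x,y,z)=\sum_iv_i(y)F(x,y_i,z).$$
Each $y_i$-slice has rank at most $q$, so $E$ has CP rank at most $rq$. The $y$-slices of $F'=F-E$ have rank at most $q(r+1)$.

The array $F'$ arises by applying the linear map $f\mapsto f-\sum_if(y_i)v_i$ to every fiber $F(x,\cdot,z)$. This does not increase the rank of any $z$-slice. The map vanishes on $U$. If $p\in Z_x$, then $F(x,\cdot,p)$ is a nonzero column of the $x$-slice that lies in $U$. The rank of that slice therefore drops by at least one. ∎

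*Proof of Proposition B.1.* Let $F$ have ranks $(k,q,r)$. For $I\subset Z$ define the box
$$B_I=\{x:I\subset Z_x\}\times\{y:I\subset Z_y\}\times\{z:I\subset\Lambda_z\}.$$
It is empty if $|I|>k$. Lemma B.2 and inclusion–exclusion give
$$F=\sum_{1\le|I|\le k}(-1)^{|I|+1}F\cdot1_{B_I}.$$
Each index lies in a side of at most $(1+k(rq)^k)^k\le(2rq)^{k^2}$ of these boxes. Apply Lemma B.3 on $B_I$, with any $p\in I$. The largest load $\ell(k,q)$ of an array with ranks $(k,q,r)$ then satisfies
$$\ell(k,q)\le(2rq)^{k^2}\big(rq+\ell(k-1,q(r+1))\big),\qquad\ell(0,q)=0.$$
Start from $k=q=r$. Every value of $q$ that occurs with $k\ge1$ satisfies $2rq\le\beta:=(2r)^{r+1}$. By induction, the load at stage $k$ is at most $\beta^{k(r^2+1)}$. Finally, $\beta^{r(r^2+1)}\le(2r)^{4r^4}$. ∎

*Proof of Theorem 3.1.* Each slice of $\hat{\mathcal A}$ is a sum of at most $\operatorname{rank}_{\rm b}(\mathcal A)$ matrices of rank one. This gives the lower bound.

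For the upper bound, apply Proposition B.1 to $\hat{\mathcal A}$ over $\mathbb C$, invert the DFT and take real parts. Each complex term gives four real terms. The bands of their factors lie in the union of the original band and its negative. So the overlap grows by a factor of at most 8. ∎

### B.2 Proof of Theorem 3.2

For each pivot $(y_0,z_0)$ of the $x$-slice of $F$, consider the entries

$$(x,y_0,z_0),\qquad(x,y_0,z)\ \ (z\in Z_{y_0},\ z>z_0),\qquad(x,y,z_0)\ \ (y\in Y_{z_0},\ y>y_0). \tag{7}$$

Let $\Sigma_x$ be their union over all pivots of the slice. Define $\Sigma_y$ and $\Sigma_z$ by permuting the modes.

**Lemma B.4.** *If $F$ has ranks $(r_1,r_2,r_3)$, then $|\Sigma_x|\le r_1(r_2+r_3-1)$, and symmetrically for the other modes. The prediction at $(x,y,z)$ is correct unless this entry lies in $\Sigma_x\cup\Sigma_y\cup\Sigma_z$.*

*Proof.* If $(y_0,z_0)$ is a pivot, then $F(x,y_0,\cdot)$ is nonzero at or before $z_0$. Its leading position belongs to $Z_{y_0}$, so at most $r_2-1$ elements of $Z_{y_0}$ exceed $z_0$. Likewise, at most $r_3-1$ elements of $Y_{z_0}$ exceed $y_0$. Thus (7) lists at most $r_2+r_3-1$ entries.

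Suppose that the prediction at $e=(x,y,z)$ is wrong. If a closed slice proposed it, then $e$ is a pivot of that slice, and we are done.

Otherwise no slice is closed at $e$. Write $x\to y$ if, in the $x$-slice, the line with $y$ fixed contains a pivot before $e$. Define the other five arrows in the same way. Since no slice is closed, each of $x,y,z$ has an outgoing arrow. Choosing one for each gives either a 3-cycle, or a 2-cycle with the third index pointing into it. In both cases a directed path visits all three indices.

By symmetry, let this path be $x\to y\to z$. The first arrow gives a pivot $(y,z_0)$ of the $x$-slice with $z_0<z$. The second gives $z\in Z_y$. Hence $e\in\Sigma_x$. ∎

*Upper bound.* The map that sends $F$ to its array of prediction errors is semialgebraic. It is injective, by induction along the coordinatewise order. By Lemma B.4, it maps the variety of complex arrays with ranks $(r_1,r_2,r_3)$ into the set of $d$-sparse arrays. So this variety has complex dimension at most $d$. The real points of its inverse DFT then have real dimension at most $d$.

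*Lower bound.* We construct complex arrays of size $\nu_1\times\nu_2\times\nu_3$. Reserve $r_1$ rectangles in $Y\times Z$ of size $r_3\times r_2$, with pairwise disjoint sides. For every unreserved $x$, let the $x$-slice consist of an arbitrary matrix of rank at most one on each rectangle.

This slice has rank at most $r_1$ and has $r_1(r_2+r_3-1)$ complex degrees of freedom. The slice of a reserved $y$ involves only $r_2$ values of $z$, and the slice of a reserved $z$ involves only $r_3$ values of $y$.

Do the same for the other two modes, using different reserved indices. The three parts share no index, so their sum has ranks $(r_1,r_2,r_3)$. At most $2r^2$ indices are reserved in each mode. After applying $\iota$, the real dimension is at least
$$\sum_i2(\nu_i-2r^2)\,r_i(r_1+r_2+r_3-r_i-1)\ \ge\ d-36r^4.\qquad∎$$

## C Proofs of the Recovery Guarantees

### C.1 Proof of Theorem 4.1

Let $F=\hat{\mathcal L}_0$. The set $\Sigma_x$ depends only on the orders of $Y$ and $Z$. Condition on these two orders and fix a level $l$. Let $w(x,j)$ be the number of entries of $\Sigma_x$ that have level $l$ when $x$ is in position $j$.

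Each set (7) meets a level at most twice. Hence $u=w/(2r)$ satisfies $0\le u\le1$, and Lemma B.4 gives $\sum_ju(x,j)\le r$. Let $\pi$ be the random order of $X$, and put $W=\sum_xw(x,\pi(x))$. Using $2^u\le1+u$ and expanding the product over subsets of $X$, we obtain
$$\mathbb E\,2^{W/(2r)}\le\mathbb E\prod_x\big(1+u(x,\pi(x))\big)\le\sum_{j=0}^{n_1}\binom{n_1}{j}\frac{(n_1-j)!}{n_1!}\,r^j\le e^r.$$
Therefore $\mathbb P(W>k/3)\le(3n)^{-3}$. Take a union bound over the three modes and at most $3n$ levels. By Lemma B.4, with probability at least $1-1/n$ every level contains at most $k$ wrong predictions.

On this event the algorithm is correct. A Reed–Solomon code of dimension $M$ and length $\lceil M/(1-2\rho)\rceil$ corrects a fraction $\rho$ of errors with polynomially many field operations. Predictions use only lower levels, which are known by induction. Finally, Prony's method recovers a $k$-sparse vector on known distinct nodes from its first $2k$ power sums, again with polynomially many operations. The number of real measurements in (3) is $M\le12kn$. ∎

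### C.2 A Degree Bound

The dimension alone does not control the number of supports or the size of nets. We also need a degree bound, which we obtain from a reconstruction with only $O(\log n)$ stages.

**Lemma C.1.** *The complex arrays with sides at most $n$ and all slices of rank at most $r$ form a set of type $(36r^2n,\ e^{Cr^2n\log n})$.*

*Proof.* We show how to rebuild such an array $F$ from half of its $x$-slices. Let $X'\subset X$ be a uniformly random subset of size $h=\lfloor|X|/2\rfloor$. For $x\notin X'$, call $y$ *old* for $x$ if
$$F(x,y,\cdot)\in\operatorname{span}\{F(x',y,\cdot):x'\in X'\},$$
and *new* otherwise. Define old and new $z$ in the same way from the fibers $F(x,\cdot,z)$. Let $d_y$ and $d_z$ count the $x$ for which $y$, respectively $z$, is new.

Among $h+1$ vectors spanning a space of dimension at most $r$, at most $r$ lie outside the span of the others. As in the sampling lemma of [27], this gives
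$$\mathbb Ed_y,\ \mathbb Ed_z\le(|X|-h)\frac r{h+1}\le r.$$
The sets $Z_y$ and $Y_z$ do not depend on $X'$. So we may fix $X'$ such that

$$\sum_y\sum_{z\in Z_y}d_z+\sum_z\sum_{y\in Y_z}d_y+r\sum_yd_y+r\sum_zd_z\le4r^2n. \tag{8}$$

Given the slices in $X'$, we rebuild each remaining $x$-slice in four blocks.

1. *Old $y$, old $z$.* This block is $M=M_{\cdot,J}M_{I,J}^{-1}M_{I,\cdot}$ for some $|I|=|J|\le r$. Each row in $I$ and each column in $J$ is a combination of at most $r$ known fibers. The coefficients are at most $2r^2$ parameters.
2. *Old $y$, new $z$.* Take the entries with $z\in Z_y$ as parameters. The fiber $F(x,y,\cdot)$ is now known on $Z_y$. It lies in a span of known fibers on which restriction to $Z_y$ is injective. Cramer's rule gives the rest of it.
3. *New $y$, old $z$.* This is symmetric to the previous block.
4. *New $y$, new $z$.* Write the block as a product of two factors with inner dimension $r$, and take their entries as parameters.

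By (8), at most $6r^2n$ parameters are used in total. The discrete choices are $X'$, the new pairs, the sets $Z_y,Y_z,I,J$, and one basis and one minor for each $y$ and each $z$. They consist of $O(rn)$ indices, so there are at most $e^{Crn\log n}$ possibilities. For each possibility the reconstruction is a rational map of degree $O(rn)$. Its common denominator is a product of at most $3n$ determinants of degree at most $2r$.

Now halve $X$, $Y$ and $Z$ in turn until one of them is empty. In round $j=0,1,\dots$, all sides are at most $n/2^j$. The arrays occurring in that round therefore lie in a set of dimension at most
$$3\cdot6r^2n\sum_{i\ge j}2^{-i}=36r^2n2^{-j}.$$
By (V1) and the count of discrete choices, undoing round $j$ multiplies the degree by at most $\exp(Cr^2n2^{-j}\log n)$. The product over $j$ gives the claim. ∎

### C.3 Proofs of Theorem 4.2 and Theorem 4.3

Let $H$ be the set of tensors of full tubal rank at most $2r$. In both theorems the estimation error lies in $H$. By (2) and Lemma C.1, $H$ has type $(Cr^2n,\ e^{Cr^2n\log n})$.

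*Theorem 4.2.* Put $\gamma=1-2\rho$, and fix a set $A$ containing a fraction $p\ge\epsilon$ of the positions. Let $\xi_j$ be $1$ if observation $j$ is in $A$ and clean, $-1$ if it is in $A$ and corrupted, and $0$ otherwise. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{-\gamma\xi_j/2}\le1-p\gamma^2/4$. Hence
$$\mathbb P\Big(\sum_j\xi_j\le0\Big)\le e^{-m\epsilon\gamma^2/4}.$$

Suppose that a minimizer differs from $\mathcal L_0$ exactly on $A$. It mismatches every clean observation in $A$, whereas $\mathcal L_0$ mismatches only corrupted ones. Outside $A$ the two have the same mismatches. So $\sum_j\xi_j\le0$. By (V2), there are at most $e^{Cr^2n\log n}$ candidates for $A$, and a union bound finishes the proof. ∎

*Theorem 4.3.* Expanding $\|\mathcal X-\tilde{\mathcal L}\|_F^2\le\|\mathcal X-\mathcal L_0\|_F^2$ gives
$$\|\tilde{\mathcal L}-\mathcal L_0\|_F\le2\sigma\sup\{\langle\mathcal Z,\mathcal H\rangle:\mathcal H\in H,\ \|\mathcal H\|_F\le1\}.$$
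By (V3) and Dudley's inequality [28], the supremum has expectation at most
$$C\int_0^1\sqrt{r^2n\big(\log n+\log(3/\eta)\big)}\,d\eta\le C\sqrt{r^2n\log n}.$$
It is a 1-Lipschitz function of $\mathcal Z$, so it exceeds its mean by $\sqrt{2n}$ with probability at most $e^{-n}$. ∎

### C.4 Information-Theoretic Lower Bounds

For cubes, write $\nu=\nu_i$ and $q=\min(r,\nu)$. Apply $\iota$ to the arrays supported on $\lfloor\nu/q\rfloor$ fixed $q\times q\times q$ boxes with disjoint sides. This gives a linear space of dimension $d_0\ge cr^2n$ inside the model. The minimax risk in (4) is therefore at least $\sigma^2d_0$.

This space is invariant under cyclic shifts, so its orthogonal projector has constant diagonal $d_0/n^3$. The subspace that vanishes at $m\le d_0/2$ given positions has dimension at least $d_0/2$. Its projector has diagonal entries at most $d_0/n^3$, so at least half of them are nonzero. Under a Gaussian prior, the corresponding tensor entries have continuous conditional distributions and cannot be recovered exactly.

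The bounds for one orientation in Table 1 follow in the same way. Use the space of dimension $rn^2$ in which the first frequency is restricted to a symmetric set of size $r$.

## D Proofs of the Computational Limits

Take $\sigma=1$. It suffices to prove both bounds for the problem of estimating $F\in\mathbb R^{\nu\times\nu\times\nu}$, with all slices of rank at most $r$, in standard Gaussian noise. Indeed, we can embed the observation by $\iota$, add independent noise on the orthogonal complement of the image, run an estimator for (4), and project back. For a polynomial estimator, averaging over the added noise increases neither the degree nor the risk.

A *layer* consists of $K$ uniformly random boxes of a given shape, whose sides are pairwise disjoint in each mode. Each box carries an array of rank one. Any sum of boxes taken from $r$ layers has all slices of rank at most $r$.

### D.1 Proof of Theorem 5.1

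Suppose that the estimator exists. We hide the planted clique among boxes that we generate ourselves, as is done for planted colorings in [21]. Let
$$N=3h,\qquad\nu=2h,\qquad n=2\nu+1,\qquad\delta=\epsilon/5,\qquad\kappa=\lceil N^{1/2-\delta}\rceil.$$

**Step 1: Gaussian observations.** Split the vertices into three equal parts. The edges that meet all three parts form an $h\times h\times h$ array of bits. A planted clique gives a box $Q$ of ones. With probability $1-o(1)$ its side lengths $b_1,b_2,b_3$ lie in $[\kappa/4,\kappa]$, and given these lengths it is uniformly located.

We convert bits to Gaussians as in [19], [20]. Let $\varphi_t$ be the density of $N(t,1)$, and put $\theta_0=1/(10\sqrt{\log h})$. Let $f_1$ be $\varphi_{\theta_0}$ conditioned on $\{\varphi_{\theta_0}\le\frac32\varphi_0\}$. For large $h$ the discarded mass is at most $h^{-7}$, so $f_0=2\varphi_0-f_1$ is a density.

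Replace each bit $i$ by a sample from $f_i$. Fair bits become exactly standard Gaussian. In the planted case, the result $T$ is within $h^{-4}$ in total variation of $\theta_01_Q$ plus standard Gaussian noise.

With fresh standard Gaussian noise $T'$, form $T_1,T_2=(T\pm T')/\sqrt2$. Up to the error above, these are conditionally independent observations of $\theta1_Q$, where $\theta=\theta_0/\sqrt2$. If there is no clique, they are independent pure noise.

**Step 2: The test.** Put $K=\lfloor h/\kappa\rfloor$ and $J=Kr$. Do the following for every integer triple $(b_1,b_2,b_3)\in[\kappa/4,\kappa]^3$.

Use $h+(K-1)b_i\le\nu$ indices in mode $i$. On these indices, draw $r-1$ independent layers and the first $K-1$ boxes of one more layer. All boxes have shape $b_1\times b_2\times b_3$ and constant value $\theta$. Let $F_-$ be their sum.

The indices unused by the last layer form an $h\times h\times h$ array. Place $T_1$ there, fill the rest of the $\nu\times\nu\times\nu$ array with fresh noise, and add $F_-$. Run the estimator to get $\tilde F$. Let $S$ be the set of positions in the $h\times h\times h$ array at which $\tilde F-F_->\theta/2$. Declare a clique if, for some triple,

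$$\sum_{e\in S}T_2(e)>\sqrt{|S|}\,\log h. \tag{9}$$

If there is no clique, $T_2$ is independent of $S$. The probability of a false alarm is then at most $\kappa^3e^{-(\log h)^2/2}=o(1)$.

**Step 3: Power.** Consider the planted case and the correct triple, and put $v=b_1b_2b_3$. Then $F=F_-+\theta1_Q$ is a sum of $r$ independent layers. By exchangeability, $Q$ may be treated as a uniformly random one of the $J$ boxes, chosen independently of the estimator's input.

With probability at least $2/3$ the estimator succeeds. The set $W=\{|\tilde F-F|\ge\theta/2\}$ then has size at most $4rn^{2-\epsilon}/\theta^2$. This is $o(Jv)$, because $Jv\ge crn^{2-2\delta}$.

The entries of $W$ that lie in exactly one box contribute on average at most $|W|/J=o(v)$ to $W\cap Q$. A given entry of $Q$ lies in another box with probability at most $Jv/h^3\le r\kappa^2/h^2=o(1)$. The symmetric difference of $S$ and $Q$ is contained in $W$. So Markov's inequality gives, with probability at least $2/3-o(1)$,
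$$|S\cap Q|\ge v/2,\qquad|S|\le2Jv.$$

Given $S$ and $Q$, the left side of (9) divided by $\sqrt{|S|}$ is Gaussian with variance one. Its mean is at least
$$c\,\theta\sqrt{v/J}\ \ge\ c\,\theta\sqrt{\kappa^4/(rh)}\ \ge\ c\,\theta\,n^{\epsilon/10},$$
which is much larger than $\log h$. The two error probabilities thus sum to at most $1/3+o(1)$, contrary to Conjecture 5.1. ∎

### D.2 Proof of Theorem 5.2

Note that $D\le\nu/4$. Set
$$b=\lfloor\sqrt{\nu D}\rfloor,\qquad K=\lfloor\nu/(2b)\rfloor\ge1,\qquad J=Kr,\qquad\theta^2=\frac1{50D^2},\qquad g^2=\theta^2b^3.$$
Draw $r$ independent layers of $b\times b\times b$ boxes. Box $t$ carries $G_t=\theta\,u_t\circ v_t\circ w_t$, with independent uniform signs on its three sides. Let $F=\sum_tG_t$ and $F_{-t}=F-G_t$. Then
$$\mathbb E\|F\|_F^2=Jg^2,\qquad crn^2/D\le Jg^2\le rn^2/D.$$

The prior is the equal mixture of the laws of $F$ and $F_{-1}$. Let $R$ be twice the Bayes risk of an estimator $\tilde F$ of degree at most $D$. Then $R$ bounds its risk under $F$ and under each $F_{-t}$.

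**Step 1: Overlaps.** Condition on all boxes except box $t$, and let $G,G'$ be independent copies of $G_t$. In each mode, their sides are uniform $b$-subsets of a set of at least $\nu/2$ indices. The size $O$ of the intersection has $i$-th factorial moment at most $(2b^2/\nu)^i\le(2D)^i$. Comparison with a Poisson variable gives $\mathbb EO^q\le(2D+q)^q$.

The inner product $\langle u,u'\rangle$ of the two factors is a sum of $O$ independent signs. Its odd moments vanish. For even $j\le D+1$,
$$\mathbb E\langle u,u'\rangle^j\le j^{j/2}\,\mathbb EO^{j/2}\le(3Dj)^{j/2}.$$
The three modes are independent, and $j!\ge(j/e)^j$. Therefore

$$\Psi:=\sum_{j=1}^{D+1}\frac{\mathbb E\langle G,G'\rangle^j}{(j-1)!}\le\sum_{j=2}^{D+1}j\Big(e\theta^2(3D)^{3/2}\sqrt j\Big)^j\le\sum_{j=2}^{D+1}j\,2^{-j}\Big(\frac j{2D}\Big)^{j/2}\le\frac3D. \tag{10}$$

**Step 2: One box.** Let $\Xi$ be standard Gaussian noise, and let $f$ be an array-valued polynomial of degree at most $D$. Expand $f$ in the orthonormal Hermite polynomials $h_\alpha$, which satisfy $\mathbb E_\Xi h_\alpha(G+\Xi)=G^\alpha/\sqrt{\alpha!}$. As in [23], the Cauchy–Schwarz inequality and the multinomial theorem give

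$$\big(\mathbb E\langle f(G+\Xi),G\rangle\big)^2\le\mathbb E\|f(\Xi)\|_F^2\sum_{|\alpha|\le D}\frac{\|\mathbb E[G^\alpha G]\|_F^2}{\alpha!}=\Psi\;\mathbb E\|f(\Xi)\|_F^2. \tag{11}$$

Apply this to $f(T)=\tilde F(F_{-t}+T)-F_{-t}$. Then $f(\Xi)$ is the estimation error under $F_{-t}$. Also $f(G_t+\Xi)=G_t+E$, where $E=\tilde F(F+\Xi)-F$. Averaging over the other boxes and using (10) and (11), we get
$$g^2+\mathbb E\langle E,G_t\rangle\le\sqrt{3R/D}.$$

**Step 3: Summation.** Sum over $t$ and use $|\mathbb E\langle E,F\rangle|\le\sqrt{RJg^2}$. This gives
$$Jg^2\le\sqrt{RJg^2}+J\sqrt{3R/D}.$$
One of the two terms on the right is at least $Jg^2/2$, so
$$R\ge\min\Big(\frac{Jg^2}4,\ \frac{Dg^4}{12}\Big).$$
The first quantity is at least $crn^2/D$. The second is at least $cn^3\ge crn^2/D$. This completes the proof. ∎
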